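\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Az}{A_\star}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}
\title{Matrix Completion under Nonignorable Low-Rank Missing Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matrix completion when the chance of observing an entry depends jointly on hidden factors and on the noisy value of the entry. Selection then adds an unknown low-rank bias to a low-rank target. We show that the two can be separated without covariates or instruments. Let the target have $r$ continuously distributed factors and Gaussian errors, and let the mechanism have $k$ row factors, related in any way to those of the target. Consistent completion is possible if and only if $r>2k$. For an $n\times n$ matrix observed sparsely at rate $\rho$, and $k\ge2$, the minimax mean squared error over approximately low-rank mechanisms of dimension $k$ is $(n\rho)^{-(1-2k/r)}$, up to logarithms. It is attained in polynomial time for fixed $r$. For discrete ratings we need no parametric error law. After a vanishing random perturbation of polylogarithmic rank, every low-rank rating model with probabilities bounded away from zero is recovered at nearly the uniform-sampling rate through a convex program, even if each rating value has its own low-rank mechanism.
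\end{abstract}
\noindent\textbf{keywords:} Identification; Low-rank; Minimax rate; Missing not at random.

\section{Introduction}

In recommender systems, users choose which entries of the rating matrix are observed. \citet{MWC} proposed to describe this choice by a few hidden factors. They estimate the observation probabilities from the missing pattern and complete the matrix by inverse probability weighting. One of their motivating examples is that people mostly rate what they love or hate. Their model, however, takes the errors to be independent of the observation indicators, so the decision to report cannot depend on the rating actually formed. The guarantees of \citet{WWMC}, \citet{ADSS} and \citet{CNXZ} likewise require the observed errors to be centered.

Some work does allow selection on the response. \citet{HHG} fit a flexible Bayesian model, without an identification theory. \citet{JMJ} use observed covariates as instruments. \citet{LWWC} and \citet{AZZZ} treat separable mechanisms, in which one function of the response is shared by all entries, and recover the target up to a shift. These guarantees do not apply when the direction of selection changes with the user and the item, as when a viewer reports disappointments in a favorite genre and pleasant surprises elsewhere. Such selection adds a low-rank bias to a low-rank target, and the two appear to be confounded.

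This paper shows that they can be separated once the target is sufficiently more complex than the mechanism. There are three main results.
(i) Under Gaussian errors, a target with $r$ factors can be recovered from a mechanism with $k$ factors exactly when $r>2k$.
(ii) Above this threshold, nonignorability changes the minimax rate from $(n\rho)^{-1}$ to $(n\rho)^{-(1-2k/r)}$, and a polynomial-time estimator attains this rate up to logarithms.
(iii) For discrete ratings and targets with a polylogarithmic number of weak generic factors, weights computed by a convex program remove the bias at only a polylogarithmic cost.

The idea is related to shadow variables, which are observed covariates that predict the response but do not enter the mechanism \citep{DH,WSK}. Here no such variable is observed, and no factor is assumed to be excluded from the mechanism. A count of dimensions forces the required variation to exist.

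\section{Model and Method}

\subsection{General Setup}

Let $y_{ij}=a_{ij}+\epsilon_{ij}$ for $1\le i,j\le n$, where $\E(\epsilon_{ij})=0$ and $\Az=(a_{ij})$ is the target. We see $y_{ij}$ only when $w_{ij}=1$. The pairs $(y_{ij},w_{ij})$ are independent across entries, and the missing mechanism is
\[
\theta_{ij}(y)=\Pr(w_{ij}=1\mid y_{ij}=y)=\rho\exp\{g_{ij}(y)\}.
\]
Here $\rho\in(0,1]$ is a known nominal sampling rate, which may tend to zero. Except where discrete ratings are specified, the errors are standard normal with density $\phi$.

We write $|\cdot|_F$, $|\cdot|_*$ and $|\cdot|_\op$ for the Frobenius, nuclear and spectral norms, \emph{each divided by $n$}. The loss is $d^2(B,B')=|B-B'|_F^2$. The Hadamard product is $\circ$, and $J$ is the matrix of ones. Constants $c,C>0$ depend only on the fixed model parameters, and $n$ is large enough in terms of these.

\subsection{Low-dimensional Modeling of the Target and the Mechanism}

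The leading example is the logistic model
\begin{equation}\label{eq:logit}
\mathrm{logit}\,\theta_{ij}(y)=\log\rho+c_j(y)+\ip{p_i}{q_j(y)},\qquad p_i\in[-1,1]^k,
\end{equation}
where $c_j$ and the coordinates of $q_j$ are unknown polynomials with bounded degrees and coefficients. Constant polynomials give the mechanism of \citet{MWC}. Our conditions cover much more. Fix positive integers $r,k$ and a constant $b\ge1$.

\medskip
C1. $a_{ij}=\ip{u_i}{v_j}$ with $u_i,v_j\in[-b,b]^r$. Every ellipsoid $\mathcal E\subset\R^r$ contains at most $b\{n\,\mathrm{vol}(\mathcal E)+\log n\}$ of the $u_i$, and at most that many of the $v_j$.

C2. $|g_{ij}(y)|\le b$ for $|y|\le1$. For each $t\in(0,1]$ the rows can be partitioned into at most $bt^{-k}$ groups such that $|g_{ij}(y)-g_{i'j}(y)|\le t$ for all $j$ and $|y|\le1$ whenever $i,i'$ share a group.

C3. For some integer $K\ge1$ and some $h\le1$, there are a subspace $\mathcal S\subset\R^n$ of dimension at most $K$ and polynomials $P_j(y)$ of degree less than $K$, with coefficients in $\mathcal S$, such that $|\theta_{ij}(y)/\rho-P_j(y)_i|\le h$ for $|y|\le1$.
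\medskip

Condition C1 says that the target really has $r$ factors. By the relative Vapnik--Chervonenkis inequality, it holds for large $b$ with probability tending to one when the factors are sampled independently from bounded densities with bounded support. Condition C2 says that the rows of the mechanism form a $k$-dimensional set. Condition C3 says that the mechanism is approximately low-rank, and is used only for denoising. Nothing is assumed for $|y|>1$, where entries may be censored altogether.

Model \eqref{eq:logit} satisfies C2 for large $b$, as is seen by cutting $[-1,1]^k$ into cubes. The function $x\mapsto(\rho+e^{-x})^{-1}$ is analytic on the strip $|\mathrm{Im}\,x|\le1$ and bounded on its bounded subsets, uniformly in $\rho$. Its Chebyshev series on a fixed interval therefore converges geometrically. This gives C3 with $h=1/n$ and $K=O(\log^kn)$, where $\mathcal S$ is spanned by monomials in $p_i$.

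A second example is $g_{ij}(y)=G_j(p_i,y)$, with arbitrary uniformly bounded and uniformly Lipschitz functions $G_j$. Condition C2 again holds, and Jackson's theorem gives C3 for every $h$ with $K=O(h^{-k})$.

\subsection{Identification: Motivations and Challenges}

The law of the data is determined by the intensities
\[
\lambda_{ij}(y)=\exp\{g_{ij}(y)\}\,\phi(y-a_{ij}).
\]
For a function $G$ on $[-1,1]$, let $\pi_0(G)=\frac12\int G(y)\,dy$ and $\pi_1(G)=\frac32\int yG(y)\,dy$ be its least squares intercept and slope. Define
\begin{equation}\label{eq:xz}
x_{ij}=\pi_1\{\log(\lambda_{ij}/\phi)\},\qquad z_{ij}=\pi_0\{\log(\lambda_{ij}/\phi)\}+x_{ij}^2/2,
\end{equation}
and put $\Delta_{ij}=\pi_1(g_{ij})$ and $\beta_{ij}=\pi_0(g_{ij})-\Delta_{ij}^2/2$. Since $\log(\lambda_{ij}/\phi)=g_{ij}+a_{ij}y-a_{ij}^2/2$,
\begin{equation}\label{eq:line}
x_{ij}=a_{ij}+\Delta_{ij},\qquad z_{ij}=\Delta_{ij}x_{ij}+\beta_{ij}.
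\end{equation}
Both $\Delta_{ij}$ and $\beta_{ij}$ are bounded in absolute value by $b_1=3b^2$. For fixed $j$ they vary by at most $Ct$ within a group of C2.

The first identity shows the difficulty: the data estimate the target plus a selection bias $\Delta_{ij}$. The second suggests a remedy. For rows that share a mechanism, the points $(x_{ij},z_{ij})$ of column $j$ lie on a line whose slope is the bias.

The groups are unknown, and a wrong grouping might also produce lines. However, the true and the fitted mechanism together describe only $2k$ dimensions of a row. If $r>2k$, the target still varies among rows that agree under both mechanisms. The two lines then share several points and must coincide.

\section{Estimation under Gaussian Errors}

The procedure takes $r,k,b,K,h$ as inputs. Put
\[
\varepsilon=h^2+\frac{K^2(\log n)^{r+2}}{n\rho}+\Big(\frac{\log n}{n}\Big)^{1/k}.
\]

\subsection{Estimation of the intensities}

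Let $D_0=\lceil\log n\rceil$, $D=K+D_0$ and $K_1=K(D_0+1)^r$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal Legendre polynomials on $[-1,1]$, extended by zero. For $\nu<D$, let $\widehat\Lambda^\nu$ be the best rank-$K_1$ approximation of
\[
Z^\nu=\big(\rho^{-1}w_{ij}\varphi_\nu(y_{ij})\big)_{i,j}.
\]
Let $\widehat\lambda_{ij}$ be $\sum_{\nu<D}\widehat\Lambda^\nu_{ij}\varphi_\nu$, truncated to the interval $[e^{-b}\phi(1+rb^2),e^b]$. This interval contains $\lambda_{ij}(y)$ for $|y|\le1$. Substituting $\widehat\lambda_{ij}$ in \eqref{eq:xz} gives $\widehat x_{ij}$ and $\widehat z_{ij}$. Spectral denoising through polynomial approximation is standard; see \citet{Xu}.

\subsection{Estimation of the target matrix}

A \emph{profile} $\omega=(\Delta_j,\beta_j)_{j\le n}\in[-b_1,b_1]^{2n}$ specifies one line for each column. Its misfit to row $i$ is
\[
Q_i(\omega)=\frac1n\sum_j(\widehat z_{ij}-\Delta_j\widehat x_{ij}-\beta_j)^2.
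\]
For each nonempty set $H$ of at most $r+1$ rows, compute a candidate profile $\omega_H$ minimizing $\sum_{i\in H}Q_i$. Generating candidates from small subsets follows \citet{FB}. We then assign a candidate $\omega(i)$ to each row, with the criterion
\begin{equation}\label{eq:fac}
\frac1n\sum_iQ_i\{\omega(i)\}+\varepsilon^{1+k/2}\times(\text{number of distinct profiles used}).
\end{equation}
This is an uncapacitated facility location problem with $n$ clients. For arbitrary nonnegative costs, the greedy algorithm of \citet{Hoch} finds in polynomial time a solution within a factor $1+\log n$ of the optimum. Write $(\widehat\Delta_{ij},\widehat\beta_{ij})_j$ for the profile it assigns to row $i$. Our estimator is
\[
\widehat A=(\widehat x_{ij}-\widehat\Delta_{ij})_{i,j}.
\]
Its running time is $n^{O(r)}$. We ignore numerical rounding.

\section{Estimation from Discrete Ratings}\label{sec:rat}

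Now let $y_{ij}\in\{1,\dots,L\}$ with $L$ fixed. Suppose that each matrix $\Pi^\ell=(\Pr(y_{ij}=\ell))$ has rank at most $r$, which may grow with $n$. The target is $\Az=\sum_\ell\ell\,\Pi^\ell$. Define the matrices
\[
W^\ell=\big(\rho^{-1}w_{ij}1\{y_{ij}=\ell\}\big),\qquad T^\ell=\big(\theta_{ij}(\ell)/\rho\big),\qquad \Omega_\star^\ell=\big(\rho/\theta_{ij}(\ell)\big).
\]
The true weights satisfy $\E(\sum_\ell W^\ell\circ\Omega_\star^\ell)=J$. Let $\gamma(B)$ be the factorization norm, which is the minimum of $\max_i\|\alpha_i\|\max_j\|\alpha'_j\|$ over representations $B_{ij}=\ip{\alpha_i}{\alpha'_j}$. We estimate the weights by the semidefinite program
\begin{equation}\label{eq:sdp}
\widehat\Omega\in\arg\min\Big\{\sum_\ell|\Omega^\ell|_*:\ \max_\ell\gamma(\Omega^\ell)\le b,\ \Big|\sum_\ell W^\ell\circ\Omega^\ell-J\Big|_\op\le\frac{C_0}{(n\rho)^{1/2}}\Big\},
\end{equation}
where $C_0$ is a large constant depending on $L$ and $b$. Let $\widehat\Pi^\ell$ be the best rank-$r$ approximation of $W^\ell\circ\widehat\Omega^\ell$, and set $\widetilde A=\sum_\ell\ell\,\widehat\Pi^\ell$.

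Balancing in spectral norm is due to \citet{WWMC}, whose weights do not depend on the response. Calibration weights that depend on the response were used by \citet{KC}, with observed benchmark variables.

\section{Theoretical Properties}

All proofs are in the Appendix.

\subsection{Gaussian errors}

\begin{theorem}\label{thm:up}
Suppose Conditions C1--C3 hold, $r>2k$ and $\varepsilon\le1$. If $k\ge2$, then with probability at least $1-1/n$,
\[
d^2(\widehat A,\Az)\le C\varepsilon^{1-2k/r}\log^2n.
\]
If $k=1$, the same bound holds with the exponent of $\varepsilon$ halved.
\end{theorem}

For the Lipschitz example, the choice $h=(n\rho)^{-1/(2k+2)}$ shows that $\widehat A$ is consistent once $n\rho$ exceeds a fixed power of $\log n$. No link function has to be specified.

For the lower bounds, let $\mathcal P$ be the class of targets and mechanisms satisfying C1--C3 with $h=1/n$, $K=\lceil(2\log n)^r\rceil$, and $b$ large enough in terms of $r$ and $k$.

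\begin{theorem}\label{thm:low}
(a) If $r\le2k$, two members of $\mathcal P$ generate the same law for the data, while their targets satisfy $d^2(A,A')\ge1/4$. If also $n\rho=o(n^{1/3})$, the same two targets can be paired with mechanisms of the form \eqref{eq:logit}, of degree two, so that the total variation distance between the two laws tends to zero.

(b) If $r>2k$ and $n\rho\ge(\log n)^{3r}$, every estimator $\bar A$ satisfies
\[
\sup_{\mathcal P}\Pr\big\{d^2(\bar A,\Az)\ge c\,(n\rho)^{-(1-2k/r)}(\log n)^{-6}\big\}\ge1/3.
\]
\end{theorem}

On $\mathcal P$ we have $\varepsilon\le\polylog(n)/(n\rho)$ when $n\rho\le n^{1/k}$. Since $\widehat A$ has bounded entries, the two theorems give the following.

\begin{corollary}
(a) Let $k\ge2$ and $(\log n)^{3r}\le n\rho\le n^{1/k}$. Up to $\polylog(n)$ factors,
\[
\inf_{\bar A}\sup_{\mathcal P}\E\,d^2(\bar A,\Az)\asymp(n\rho)^{-\max(0,\,1-2k/r)},
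\]
and this rate is attained in polynomial time.

(b) Let $k\ge1$ and $n\rho\asymp n^a$ with $0<a<1/3$. Consider targets satisfying C1 and the logistic model \eqref{eq:logit}, with degree bound at least two and with $b$ and the coefficient bound large enough. A uniformly consistent estimator of $\Az$ exists if and only if $r>2k$.
\end{corollary}

\subsection{Discrete ratings}

In the setting of Section \ref{sec:rat}, write $\psi_{ij}=(\Pi^1_{ij},\dots,\Pi^L_{ij})^\T$. We use two conditions.

\medskip
C4. $\gamma(T^\ell)\le b$ and $\gamma(\Omega_\star^\ell)\le b$ for all $\ell$.

C5. There are $\kappa\in(0,1]$, $\eta\ge0$, an integer $1\le m\le n$ and $L\times L$ matrices $G_{ij}\succeq\kappa I_L$ with the following property. For all sets $I,I'$ of at most $m$ indices, every entry of $\sum_{i\in I,j\in I'}(\psi_{ij}\psi_{ij}^\T-G_{ij})$ is at most $\eta m^2$ in absolute value.
\medskip

Condition C5 replaces C1. When $\eta$ is small compared with $\kappa$, the rating distributions vary within every $m\times m$ submatrix. Let $t_K=\sum_\ell\min_{\mathrm{rank}(B)\le K}|\Omega^\ell_\star-B|_*$.

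\begin{theorem}\label{thm:rat}
Suppose Conditions C4--C5 hold and $n\rho\ge\log n$. With probability at least $1-1/n$, for every integer $K\ge1$ with $K\eta\le c\kappa$,
\[
d^2(\widetilde A,\Az)+\sum_\ell d^2(\widehat\Omega^\ell,\Omega^\ell_\star)\le C\Big(\frac{Kr}{\kappa^2n\rho}+\frac{t_K^2}{K}+\frac mn\Big).
\]
The constants depend only on $L$ and $b$.
\end{theorem}

The estimator does not use $K,\kappa,\eta$ or $m$. Moreover, C5 holds near every low-rank model. Let $\Pi_0^1,\dots,\Pi_0^L$ be any rating probabilities of rank at most $r_0$, with entries at least a constant $c_0>0$. For $\ell<L$, let $X^\ell=U_\ell V_\ell^\T/m^{1/2}$, where the $U_\ell,V_\ell$ are independent $n\times m$ standard Gaussian matrices. Put
\[
X^L=-\sum_{\ell<L}X^\ell,\qquad \Pi^\ell=\Pi_0^\ell+\sigma X^\ell,\qquad r=r_0+Lm.
\]

\begin{theorem}\label{thm:smooth}
Fix $k$ and $\alpha$. Suppose that $0<\sigma\le c(\log n)^{-1/2}$, $C\sigma^{-2}(\log n)^{2k+2}\le m\le n$ and $n\rho\ge\log n$. With probability at least $1-1/n$ over the perturbation, the $\Pi^\ell$ are valid rating probabilities and the following holds. For every mechanism
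\[
\mathrm{logit}\,\theta_{ij}(\ell)=\log\rho+M^\ell_{ij},\qquad \mathrm{rank}(M^\ell)\le k,\quad\max_{i,j}|M^\ell_{ij}|\le\alpha,
\]
we have, with probability at least $1-1/n$ over the data,
\[
d^2(\widetilde A,\Az)\le \frac{C\,r\log^kn}{\sigma^4\,n\rho}.
\]
\end{theorem}

The mechanism may be chosen after the perturbation is drawn. For $\sigma\asymp(\log n)^{-1/2}$ the bound is $r\,\polylog(n)/(n\rho)$. Up to logarithms, this is the minimax rate for bounded rank-$r$ matrices under uniform sampling \citep{KLT}.

\subsection{Comparison with Existing Mechanisms}

For the mechanisms of \citet{MWC} and \citet{WWMC}, the bias matrix $(\Delta_{ij})$ in \eqref{eq:line} is zero. For the separable mechanisms of \citet{LWWC} and \citet{AZZZ} it is constant. In \eqref{eq:logit} it can be an unknown matrix of approximate rank $k$, as large as the target. Theorem \ref{thm:up} removes all of it, including the constant part. The separable papers allow an unrestricted baseline propensity and an unknown exponential family, so their model is not contained in ours.

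\section{Concluding Remarks}

A low-rank missing mechanism can be learned together with the target even when it depends on the response. Under ignorable sampling a larger rank only makes completion harder, whereas here the additional factors are what identify the target.

Several questions remain. Theorem \ref{thm:up} assumes a known error variance. Its exponent is optimal over $\mathcal P$, but for the smaller family \eqref{eq:logit} we have shown only that the threshold is sharp. The exact rates for $k=1$ and for $n\rho>n^{1/k}$ are open. Finally, we let the observation probabilities tend to zero but keep their ratios bounded on the range of responses that we use.

\appendix
\section{Proofs}

\begin{lemma}\label{lem:svd}
If $\mathrm{rank}(B)\le K$ and $\widehat B$ is a best rank-$K$ approximation of $B+E_1+E_2$, then $|\widehat B-B|_F\le2|E_1|_F+2(2K)^{1/2}|E_2|_\op$.
\end{lemma}
\begin{proof}
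Comparing $\widehat B$ with $B$ gives $|\widehat B-B|_F^2\le2n^{-2}\mathrm{tr}\{(E_1+E_2)^\T(\widehat B-B)\}$. Now use $\mathrm{rank}(\widehat B-B)\le2K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Let $e_i^2=n^{-1}\sum_j\{(\widehat x_{ij}-x_{ij})^2+(\widehat z_{ij}-z_{ij})^2\}$. By the truncation, $e_i\le C$.

\begin{lemma}\label{lem:den}
With probability at least $1-1/n$, $n^{-1}\sum_ie_i^2\le C\varepsilon$.
\end{lemma}
\begin{proof}
Let $\phi_0$ be the Taylor polynomial of $\phi$ of degree $D_0$. Since $\phi$ is entire, its error on any fixed interval is at most $C/n$. Thus $\lambda^0_{ij}(y)=P_j(y)_i\,\phi_0(y-\ip{u_i}{v_j})$ is within $C(h+1/n)$ of $\lambda_{ij}(y)$ on $[-1,1]$. Write $\lambda^0_{ij}=\sum_{\nu<D}B^\nu_{ij}\varphi_\nu$. The columns of $B^\nu$ lie in the span of the entrywise products of $\mathcal S$ with monomials in $u_i$ of degree at most $D_0$. Hence $\mathrm{rank}(B^\nu)\le K_1$. Since $\E Z^\nu_{ij}=\int\varphi_\nu\lambda_{ij}$, Bessel's inequality gives $\sum_\nu|\E Z^\nu-B^\nu|_F^2\le C(h^2+n^{-2})$.

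The entries of $Z^\nu$ are independent, with variances at most $C/\rho$ and absolute values at most $D^{1/2}/\rho$. The matrix Bernstein inequality \citep{Tropp} shows that, with probability at least $1-1/n$, for all $\nu<D$,
\[
|Z^\nu-\E Z^\nu|_\op\le C\Big(\frac{\log n}{n\rho}\Big)^{1/2}+\frac{CD^{1/2}\log n}{n\rho}\le C\Big(\frac{\log n}{n\rho}\Big)^{1/2}.
\]
The last step uses $\varepsilon\le1$. Lemma \ref{lem:svd} and Parseval's identity now give
\[
n^{-2}\sum_{i,j}\int_{-1}^1(\widehat\lambda_{ij}-\lambda_{ij})^2\le C\{h^2+n^{-2}+DK_1\log n/(n\rho)\}\le C\varepsilon,
\]
because truncation does not increase the error. The maps in \eqref{eq:xz} are Lipschitz in $L^2[-1,1]$ on functions with values in the truncation interval.
\end{proof}

The rest of the proof is deterministic and takes place on this event.

\begin{lemma}\label{lem:feas}
The minimum of \eqref{eq:fac} is at most $C\varepsilon$.
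\end{lemma}
\begin{proof}
Let $t_i$ be the smallest number in $\{2^l\varepsilon^{1/2}:l=0,1,\dots\}$ with $t_i\ge e_i$. For each value $t$, split the rows with $t_i=t$ by the partition of C2 at scale $\min(t,1)$. Only boundedly many of these values exceed one. Summing a geometric series, we obtain at most $C\varepsilon^{-k/2}$ classes.

Fix a class $I$ with value $t$, and a row $i_0\in I$. By \eqref{eq:line}, for $i\in I$,
\[
x_{ij}=\ip{u_i}{v_j}+\Delta_{i_0j}+O(t),\qquad z_{ij}=\Delta_{i_0j}(\ip{u_i}{v_j}+\Delta_{i_0j})+\beta_{i_0j}+O(t).
\]
So for each profile $\omega$ there is an affine map $F_\omega:\R^r\to\R^n$ such that the residual vector $(\widehat z_{ij}-\Delta_j\widehat x_{ij}-\beta_j)_j$ is within $Ct$ of $F_\omega(u_i)$ in root mean square, for every $i\in I$. For $\omega_0=(\Delta_{i_0j},\beta_{i_0j})_j$ this map is zero. Hence $Q_i(\omega_0)\le Ct^2$ on $I$.

Choose $H\subset I$ so that $\{u_i:i\in H\}$ are the vertices of a simplex of largest volume in the affine hull of $\{u_i:i\in I\}$. Then $|H|\le r+1$. By Cramer's rule, each $u_i$ with $i\in I$ has barycentric coordinates in $[-1,1]$ with respect to this simplex. By the definition of $\omega_H$, we have $\sum_{i\in H}Q_i(\omega_H)\le Ct^2$. So $F_{\omega_H}(u_i)$ has root mean square at most $Ct$ for $i\in H$, and therefore for all $i\in I$. It follows that $Q_i(\omega_H)\le Ct^2\le C(\varepsilon+e_i^2)$ on $I$. Assign $\omega_H$ to the rows of $I$ and sum over the classes.
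\end{proof}

\begin{lemma}\label{lem:spread}
Partition the rows into at most $N$ cells, and let $\delta>0$. Call the entry $(i,j)$ flat if the standard deviation of $a_{i'j}$, over $i'$ in the cell of $i$, is less than $\delta$. Under C1, the proportion of flat entries is at most $CN(\delta^r+n^{-1}\log n)$.
\end{lemma}
\begin{proof}
Cells with fewer than $4b\log n$ rows contribute at most $4bN\log n/n$. Let $I$ be a larger cell, and let $\Sigma$ be the empirical covariance of $\{u_i:i\in I\}$. It is nonsingular, since otherwise ellipsoids of arbitrarily small volume would contain all these points, contrary to C1. By Markov's inequality, half of the points lie in an ellipsoid of volume $C(\det\Sigma)^{1/2}$. Condition C1 then gives $(\det\Sigma)^{1/2}\ge c|I|/n$.

Column $j$ is flat on $I$ exactly when $v_j^\T\Sigma v_j<\delta^2$. This ellipsoid has volume at most $C\delta^rn/|I|$. By C1 again, the rows of $I$ contain at most $Cn^2\delta^r+b|I|\log n$ flat entries. Sum over the cells.
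\end{proof}

We now prove the theorem. By Lemma \ref{lem:feas} and the greedy guarantee, the fitted solution uses at most $C\varepsilon^{-k/2}\log n$ profiles, and its average misfit is at most $C\varepsilon\log n$. Put $E_{ij}=\Delta_{ij}-\widehat\Delta_{ij}$ and
\[
R_{ij}=z_{ij}-\widehat\Delta_{ij}x_{ij}-\widehat\beta_{ij}=E_{ij}x_{ij}+\beta_{ij}-\widehat\beta_{ij}.
\]
Lemma \ref{lem:den} gives $|R|_F^2\le C\varepsilon\log n$.

Set $\delta=\varepsilon^{k/r}$ and $s_0=\varepsilon^{1/2}/\delta\le1$. Fix $s\in[s_0,2b_1]$, and let $t=c_1s\delta$ for a small constant $c_1$. Intersect the partition of C2 at scale $t$ with the partition by fitted profile. The number of resulting cells is
\[
N\le C\varepsilon^{-k/2}(s\delta)^{-k}\log n .
\]
Suppose that $(i_0,j)$ is not flat and $|E_{i_0j}|>s$, and let $I$ be the cell of $i_0$. The fitted coefficients are constant on $I$ and the true ones vary by $O(t)$. Hence, for a number $\mu$ not depending on $i$,
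\[
R_{ij}=E_{i_0j}\,a_{ij}+\mu+O(t),\qquad i\in I.
\]
The root mean square of $R_{ij}$ over $I$ is thus at least $s\delta-Ct$, which exceeds $s\delta/2$ if $c_1$ is small. The sets $I\times\{j\}$ that arise in this way are disjoint. Together they contain at most a proportion $4|R|_F^2/(s\delta)^2$ of the entries.

Since $\delta^r=\varepsilon^k\ge\log n/n$, Lemma \ref{lem:spread} bounds the proportion of flat entries by $CN\varepsilon^k$. Therefore
\[
n^{-2}\#\{(i,j):|E_{ij}|>s\}\le C\{(s_0/s)^2+(s_0/s)^k\}\log n .
\]
Multiply by $2s$ and integrate, using $|E_{ij}|\le2b_1$ and $s_0\ge n^{-1/2}$. This gives $|E|_F^2\le Cs_0^2\log^2n$ if $k\ge2$, and $|E|_F^2\le Cs_0\log n$ if $k=1$. Finally, $\widehat a_{ij}-a_{ij}=\widehat x_{ij}-x_{ij}+E_{ij}$ and $\varepsilon\le s_0^2=\varepsilon^{1-2k/r}$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Fix $u_i,v_j\in[0,1)^r$ satisfying C1 and $n^{-1}\sum_jv_{j1}^2\ge1/4$. Independent uniform points have these properties with probability tending to one. For $s\in(0,1]$, let
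\[
\Delta_j=sv_{j1},\qquad a_{ij}=\ip{u_i}{v_j},\qquad a'_{ij}=a_{ij}+\Delta_j.
\]
The matrix $A'$ is obtained by translating the $u_i$. It therefore satisfies C1, and $d^2(A,A')\ge s^2/4$. For $p\in\R^r$ define
\[
G_j(p,y)=-(r+2)-y^2+\Delta_j\ip{p}{v_j},\qquad G'_j(p,y)=G_j(p,y)-\Delta_jy+\Delta_j^2/2.
\]
A direct calculation gives
\begin{equation}\label{eq:swap}
\exp\{G'_j(p,y)\}\,\phi(y-a'_{ij})=\exp\{G_j(p-u_i,y)\}\,\phi(y-a_{ij}).
\end{equation}
We pair $A$ with $g_{ij}=G_j(p_i,\cdot)$ and $A'$ with $g'_{ij}=G'_j(p'_i,\cdot)$.

All vectors $p_i,p'_i$ used below satisfy $rs\|p\|_\infty\le r+1/4$. Thus $g_{ij},g'_{ij}\le-1$ on $\R$, and both are bounded on $[-1,1]$. Their exponentials are entire functions of $(sp,y)$, bounded on each polydisc uniformly in $j$ and $n$. Taylor polynomials of degree $\lceil\log n\rceil$ therefore give C3 with $h=1/n$ and the stated $K$.

\emph{Part (a).} Take $s=1$ and write $u_i=u'_i+u''_i$, where $u'_i$ keeps the first $\lceil r/2\rceil$ coordinates and $u''_i$ keeps the others. Let $p_i=-u'_i$ and $p'_i=u''_i$. Each uses at most $k$ coordinates, so C2 holds. By \eqref{eq:swap}, the two laws coincide.

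For the logistic version, replace $\rho e^g$ by $\rho e^g/(1+\rho e^g)$, which has the form \eqref{eq:logit}. Each intensity changes by a factor $1+O(\rho)$, and each probability of being missing changes by $O(\rho^2)$. The squared Hellinger distance between the two laws is then $O(n^2\rho^3)=o(1)$.

\emph{Part (b).} Let $t_0=(n\rho)^{-1/2}$ and $M=\lceil2\log n\rceil$. Let $\delta$ be the power of two in $[M^2t_0^{2k/r},2M^2t_0^{2k/r})$. Our assumption on $n\rho$ gives $\delta\le1$. Put $s=t_0/(4rM\delta)$, so that
\[
cM^{-3}t_0^{1-2k/r}\le s\le t_0^{1-2k/r}.
\]
Write $u_i=u'_i+u''_i+\delta f_i$ with $f_i\in[0,1)^r$. Here $u'_i$ and $u''_i$ keep, in each coordinate, the odd and the even binary digits among the first $\log_2(1/\delta)$. Take
\[
p_i=-u'_i+\delta\xi_i,\qquad p'_i=u''_i+\delta\xi'_i,\qquad \xi_i,\xi'_i\in\{0,\dots,M\}^r .
\]

Condition C2 holds for every choice of the $\xi_i$, and likewise of the $\xi'_i$. Suppose first that $t\ge t_0$. The term $\delta\xi_i$ changes $g_{ij}$ by at most $t/4$. Group the rows by the first $l$ binary digits of $u'_i$, where $l\ge0$ is the least integer with $rs2^{-l}\le t/2$. Every other digit is zero, so the number of groups is at most $C\{1+(s/t)^{r/2}\}$. This is at most $Ct^{-k}$, because $s^{r/2}\le t^{r/2-k}$. If $t<t_0$, group the rows by the value of $p_i$. There are at most $C\delta^{-r/2}M^r\le Ct_0^{-k}$ values.

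We now choose $\xi_i,\xi'_i$ at random and match moments, as in \citet{LNS}. Let $B_M$ be the density of a sum of $M$ independent uniform variables on $[0,1]$. Its Fourier transform has a zero of order $M$ at every nonzero integer. By Poisson summation,
\[
\sum_{\zeta\in\mathbb Z-f}\zeta^qB_M(\zeta)=\int x^qB_M(x)\,dx\qquad(0\le q<M,\ f\in[0,1)).
\]
So $B_M$ defines a probability distribution on each shifted lattice, whose moments of order below $M$ do not depend on the shift. For $f\in[0,1)^r$, let $\mu_f$ be the corresponding product distribution on $(\mathbb Z^r-f)\cap[0,M]^r$. Independently over rows, draw $\xi_i\sim\mu_0$ and $\xi'_i-f_i\sim\mu_{f_i}$.

Let $P_{i,\zeta}$ be the law of row $i$ under the target $A$ and the mechanism $G_j(-u'_i+\delta\zeta,\cdot)$. By \eqref{eq:swap}, row $i$ has law $\int P_{i,\zeta}\,d\mu_0(\zeta)$ under the first hypothesis and $\int P_{i,\zeta}\,d\mu_{f_i}(\zeta)$ under the second. Put $\tau_j=\delta\Delta_j\ip{\zeta}{v_j}$ and $o_j=P_{i,0}(w_{ij}=1)\le\rho/2$. Then
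\[
\mathcal L(\zeta):=\frac{dP_{i,\zeta}}{dP_{i,0}}=\prod_j\Big\{1+(e^{\tau_j}-1)\frac{w_{ij}-o_j}{1-o_j}\Big\},
\]
which is entire in $\zeta$. For $\zeta\in[0,M]^r$ and complex $z$ with $|z|\le e$, we have $|z\tau_j|\le t_0\le1$. Hence, under $P_{i,0}$,
\[
\E|\mathcal L(z\zeta)|^2=\prod_j\Big(1+\frac{o_j}{1-o_j}|e^{z\tau_j}-1|^2\Big)\le\exp(4n\rho t_0^2)=e^4 .
\]
By Cauchy's formula, the homogeneous Taylor term of degree $q$ of $\mathcal L(\zeta)$ has $L^2(P_{i,0})$ norm at most $e^{2-q}$. The terms with $q<M$ have the same average under $\mu_0$ and $\mu_{f_i}$. The two laws of row $i$ are therefore within $Ce^{-M}$ in total variation, and the two laws of the data are within $C/n$.

An estimator with $d^2(\bar A,\Az)<s^2/16$ determines which of the two targets is the true one. So it fails with probability at least $1/2-C/n$ under one of the two mixtures, and hence under some member of $\mathcal P$. \qed

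\subsection{Proof of Theorem \ref{thm:rat}}

We use the following standard facts \citep{LMSS,LSS}:
\[
|B\circ B'|_\op\le\gamma(B)|B'|_\op,\qquad|B\circ B'|_*\le\gamma(B)|B'|_*,
\]
\[
\max\big(|B|_*,\max_{i,j}|B_{ij}|\big)\le\gamma(B)\le\mathrm{rank}(B)^{1/2}\max_{i,j}|B_{ij}|.
\]
For a tuple $E=(E^1,\dots,E^L)$, write $|E|_F^2=\sum_\ell|E^\ell|_F^2$ and $|E|_*=\sum_\ell|E^\ell|_*$.

\begin{lemma}\label{lem:rsc}
Under C5, if the entries of $E$ are bounded by $b_2$ in absolute value, then
\[
\Big|\sum_\ell\Pi^\ell\circ E^\ell\Big|_F^2\ge\kappa|E|_F^2-8L^2\eta|E|_*^2-2\kappa Lb_2^2\,m/n .
\]
\end{lemma}
\begin{proof}
Use the singular value decomposition to write $E^\ell_{ij}=\ip{\alpha^\ell_i}{\beta^\ell_j}$, in such a way that the numbers $x_i=\sum_\ell\|\alpha_i^\ell\|^2$ and $x'_j=\sum_\ell\|\beta_j^\ell\|^2$ each sum to $n|E|_*$. Discard the rows with $x_i>n|E|_*/m$ and the columns with $x'_j>n|E|_*/m$. There are at most $m$ of each.

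With $e_{ij}=(E^\ell_{ij})_\ell$, the left side of the claim is at least $n^{-2}\sum e_{ij}^\T\psi_{ij}\psi_{ij}^\T e_{ij}$, summed over the remaining entries. The same sum with $G_{ij}$ in place of $\psi_{ij}\psi_{ij}^\T$ is at least $\kappa(|E|_F^2-2Lb_2^2m/n)$. The difference consists of $L^2$ terms
\[
n^{-2}\sum H_{ij}\ip{\alpha_i^\ell\otimes\alpha_i^{\ell'}}{\beta_j^\ell\otimes\beta_j^{\ell'}},\qquad H_{ij}=(\psi_{ij}\psi_{ij}^\T-G_{ij})_{\ell\ell'}.
\]
The two tensors have norms at most $x_i$ and $x'_j$. By Grothendieck's inequality, each term is at most $2n^{-2}\max|\sum H_{ij}s_is'_j|$ in absolute value. The maximum is over $|s_i|\le x_i$ and $|s'_j|\le x'_j$, supported on the remaining indices. Each such vector is $n|E|_*/m$ times a convex combination of $\{0,\pm1\}$-vectors with at most $m$ nonzero coordinates. Splitting by signs and applying C5 bounds each term by $8\eta|E|_*^2$.
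\end{proof}

An $n\times n$ matrix of independent Bernoulli variables with means at most $p$, where $np\ge\log n$, is within $C(np)^{1/2}$ of its mean in unnormalized spectral norm with probability at least $1-n^{-2}$ \citep[Theorem 5.2, applied to a bipartite graph]{LR}. So with probability at least $1-1/n$,
\[
|W^\ell-\E W^\ell|_\op\le C(n\rho)^{-1/2}\quad\text{for all }\ell.
\]
On this event $\Omega_\star$ is feasible in \eqref{eq:sdp}.

Let $D^\ell=\widehat\Omega^\ell-\Omega^\ell_\star$, $E^\ell=T^\ell\circ D^\ell$ and $S=\sum_\ell\Pi^\ell\circ E^\ell$. The entries of $E$ are bounded by $2b^2$. Since $\E W^\ell=\Pi^\ell\circ T^\ell$, we have $S=\sum_\ell(\E W^\ell)\circ\widehat\Omega^\ell-J$. The constraints in \eqref{eq:sdp} give $|S|_\op\le C(n\rho)^{-1/2}$. As $\gamma(\Pi^\ell)\le r^{1/2}$,
\begin{equation}\label{eq:S}
|S|_F^2\le|S|_\op|S|_*\le C\{r/(n\rho)\}^{1/2}|E|_*.
\end{equation}

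Let $D_2^\ell$ be $D^\ell$ projected, on both sides, off the leading $K$ singular vectors of $\Omega^\ell_\star$. Then $D_1^\ell=D^\ell-D_2^\ell$ has rank at most $2K$. The inequality $|\widehat\Omega|_*\le|\Omega_\star|_*$ gives $|D_2|_*\le|D_1|_*+2t_K$. By C4, $|E|_*\le b|D|_*$ and $|D|_F\le b|E|_F$. Therefore
\[
|E|_*\le C(K^{1/2}|E|_F+t_K).
\]
Either $|E|_F^2\le t_K^2/K$, or $|E|_*\le CK^{1/2}|E|_F$. In the second case, Lemma \ref{lem:rsc}, \eqref{eq:S} and $K\eta\le c\kappa$ give
\[
\tfrac12\kappa|E|_F^2\le C\{Kr/(n\rho)\}^{1/2}|E|_F+C\kappa m/n .
\]
In both cases $|E|_F^2$, and hence $|D|_F^2$, obeys the stated bound. For $\widetilde A$, apply Lemma \ref{lem:svd} to
\[
W^\ell\circ\widehat\Omega^\ell=\Pi^\ell+\Pi^\ell\circ E^\ell+(W^\ell-\E W^\ell)\circ\widehat\Omega^\ell .
\]
This yields $|\widehat\Pi^\ell-\Pi^\ell|_F^2\le C\{|E|_F^2+r/(n\rho)\}$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

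We first verify C5. By Gaussian tail bounds and a union bound, the following holds with probability at least $1-n^{-2}$. All rows of the $U_\ell$ have squared norm in $[m/2,2m]$, and every submatrix of a $U_\ell$ with at most $m$ rows has unnormalized spectral norm at most $C(m\log n)^{1/2}$. Condition on such $U_\ell$. For each $(i,j)$, the $X^\ell_{ij}$ with $\ell<L$ are then independent centered normal variables with variances in $[1/2,2]$.

Truncate these variables at $\pm c_0/(L\sigma)$, and let $\widetilde\psi_{ij}$ be built from the truncated values. It is always a probability vector. By the bound on $\sigma$, we have $\widetilde\psi_{ij}=\psi_{ij}$ for all $i,j$ with probability at least $1-n^{-2}$. Let $G_{ij}=\E(\widetilde\psi_{ij}\widetilde\psi_{ij}^\T)$, and let $\psi^0_{ij}$ be the unperturbed vector. For $e\in\R^L$,
\[
e^\T G_{ij}e\ge(e^\T\psi^0_{ij})^2+c\sigma^2\sum_{\ell<L}(e_\ell-e_L)^2\ge c'\sigma^2\|e\|^2,
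\]
because $|e_L|\le|e^\T\psi^0_{ij}|+\max_\ell|e_\ell-e_L|$.

Let $I,I'$ have at most $m$ elements. By the Cauchy--Schwarz inequality and the spectral norm bound, each entry of $\sum_{i\in I,j\in I'}\widetilde\psi_{ij}\widetilde\psi_{ij}^\T$ is a $C\sigma m(\log n)^{1/2}$-Lipschitz function of $(V_\ell)_\ell$. Apply Gaussian concentration and a union bound over at most $L^2(n+1)^{2m}$ choices. With probability at least $1-n^{-2}$, all these entries are within $C\sigma m^{3/2}\log n$ of their means. Thus C5 holds with
\[
\kappa=c'\sigma^2,\qquad\eta=C\sigma m^{-1/2}\log n .
\]
This event does not involve the mechanism.

The matrices $\Omega^\ell_\star$ and $T^\ell$ are obtained by applying $\rho+e^{-x}$ and its reciprocal to the entries of $M^\ell$. On $[-\alpha,\alpha]$, both functions have Chebyshev coefficients of size at most $Ce^{-cq}$ in degree $q$, uniformly in $\rho$. The Chebyshev polynomial of degree $q$, applied entrywise to $M^\ell/\alpha$, gives a matrix of rank at most $(q+1)^k$ with entries in $[-1,1]$. Its factorization norm is therefore at most $(q+1)^{k/2}$. Summing over $q$ gives C4 with $b$ depending only on $k$ and $\alpha$. Truncating the series at degree $C\log n$ gives $t_K\le1/n$ for some $K\le C\log^kn$.

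The lower bound on $m$ ensures that $K\eta\le c\kappa$. Theorem \ref{thm:rat} now gives the claim, since $m/n\le r/(n\rho)$. \qed

\end{document}
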